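\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\GOM}{G-\textsc{OneMax}}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{A Simplified Runtime Analysis of the Multi-valued Compact Genetic Algorithm on G-OneMax}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krejca and Witt (2026) showed that the $r$-valued compact genetic algorithm with a sufficiently large parameter~$K$ maximizes the function \GOM$(x)=\sum_{i=1}^n x_i$ over $\{0,\dots,r-1\}^n$ within $O(K\sqrt n\log(n)\log(r))$ iterations with high probability, provided that $r=O(n^{1/6-\varepsilon})$. Their proof follows the probability mass of every position through a hierarchy of intervals. We give a short, elementary proof that uses a single potential: the geometric mean of the expected fitness gap and the negative log-probability of sampling the optimum. The first quantity falls quickly when the fitness of the samples is spread out, and the second when it is concentrated, so their geometric mean has multiplicative drift in either case. The proof extends the theorem to all $r\le\sqrt n$. For $r\le\sqrt{n/\ln n}$ and the best choice of~$K$, it also improves the runtime bound from $O(nr\log^3(n)\log^3(r))$ to $O(nr\log^3(n)\log(r))$.
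\end{abstract}

\section{Introduction}

An estimation-of-distribution algorithm (EDA) searches by sampling from a probabilistic model and moving the model toward the better samples. Most runtime guarantees for EDAs concern bit strings. For instance, the compact genetic algorithm (cGA~\cite{HLG99}) with a sufficiently large parameter~$K$ optimizes \textsc{OneMax} in $O(K\sqrt n)$ iterations, as shown by Droste~\cite{Dro06} and by Sudholt and Witt~\cite{SW19}. The theory for variables with $r>2$ values is much younger.

Ben Jedidia, Doerr, and Krejca~\cite{BDK24} defined $r$-valued versions of the classic univariate EDAs, among them the $r$-cGA. Hamano et al.~\cite{Ham25} and Adak and Witt~\cite{AW24,AW25} analyzed this algorithm on the function that counts the positions holding their optimal value. There, all wrong values are interchangeable, so one probability per position describes the state of the search.

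This is no longer true for \GOM$(x)=\sum_{i=1}^n x_i$, where the optimal value $r-1$ competes with values that are almost as good. Adak and Witt~\cite{AW25} proved the first bound for the $r$-cGA on this function, namely $O(nr^3\log^2(n)\log(r))$ for the best~$K$. Krejca and Witt~\cite[Theorem~4]{KW26} made the dependence on~$r$ nearly linear. They assume $r=O(n^{1/6-\varepsilon})$ and a polynomially bounded $K\ge c^*r\sqrt n\ln^2(n)\ln^2(r)$ that is divisible by~$r$, where $c^*$ is a large constant. They conclude that $O(K\sqrt n\log(n)\log(r))$ iterations suffice with probability $1-O(1/n)$.

To our knowledge, theirs is the only proof of this result. It divides the run into $O(\log r)$ phases, each of which empties an interval of low values. To carry the argument from one phase to the next, it must show that the ratios between the masses of the remaining intervals are nearly preserved. This takes a separate treatment of biased and random-walk steps and a Chernoff bound for self-reinforcing trials. The last phases rely on the theorem of Adak and Witt.

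\textbf{Our contribution.}
We prove a stronger form of the theorem of Krejca and Witt (Theorem~\ref{thm:main} and Corollary~\ref{cor:kw}) without phases, intervals, or ratios of masses. The proof imports only textbook inequalities. It rests on two observations.

(1)~One number, the expected absolute fitness difference~$a$ of the two samples, governs two measures of progress in opposite ways. The expected fitness gap~$M$ falls at a speed proportional to~$a$. The negative log-probability~$\Phi$ of sampling the optimum falls, to first order, at a speed at least proportional to $M/(a+r)$.

(2)~Consequently, the drift of $\sqrt{M\Phi}$ can be bounded without estimating~$a$. We therefore never need to know how the mass is spread over the non-optimal values. The only invariant that we maintain is that each optimal value keeps at least half of its initial probability.

The new idea is this combination. The two measures themselves are known. For $r=2$, the gap~$M$ is the usual potential for the cGA \cite{Dro06,SW19,Doe21}, and relating its drift to the fitness difference of the samples goes back to Droste. The quantity~$\Phi$ is a relative entropy, the standard potential for multiplicative-weights algorithms~\cite{FS99}. Hamano et al.~\cite{Ham25} use a related potential, the odds against the optimal value, to cope with small frequencies. We credit the remaining ingredients where we use them.

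\textbf{Limitation.}
Like Krejca and Witt, we study the algorithm without borders on the frequencies. Theorem~\ref{thm:main} holds for every~$r$, but its best bound is nearly linear in~$r$ only for $r$ up to about~$\sqrt n$. We have not optimized the constants.

\textbf{Outline.}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the result and defines the potential. Section~\ref{sec:blocks} states the three lemmas about the algorithm from which the result follows, and Section~\ref{sec:conclusion} lists open questions. Appendix~\ref{sec:proofs} contains the complete proofs.

\section{Preliminaries}\label{sec:prelim}

We write $\N=\{0,1,2,\dots\}$, $[k..\ell]=\{k,\dots,\ell\}$, and $[n]=[1..n]$. The indicator of an event~$A$ is $\ind{A}$, and $\sgn(0)=0$.

\subsection{The $r$-Valued Optimization Setting}

Throughout, $n,r\ge2$ are integers, and $f\colon[0..r-1]^n\to\N$ denotes \GOM, that is, $f(x)=\sum_{i\in[n]}x_i$. We call $f(x)$ the \emph{fitness} of~$x$. The \emph{optimum} is the unique maximizer $(r-1,\dots,r-1)$.

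\subsection{The $r$-Valued Compact Genetic Algorithm}

The state of the $r$-cGA (Algorithm~\ref{alg:rcga}) is a \emph{frequency matrix} $p=(p_{i,j})$, whose $n$ rows are probability distributions on $[0..r-1]$. A \emph{sample}~$x$ from~$p$ has independent components with $\Pr[x_i=j]=p_{i,j}$. Each iteration compares two samples and, in every row, moves mass $1/K$ from the value of the loser to the value of the winner.

\begin{algorithm}[ht]
\caption{The $r$-cGA with parameter $K$, maximizing $f$}\label{alg:rcga}
$p^{(0)}_{i,j}\gets 1/r$ for all $i\in[n]$ and $j\in[0..r-1]$\;
\For{$t=0,1,2,\dots$}{
  draw two independent samples $x,y$ from $p^{(t)}$\;
  $s\gets\sgn(f(x)-f(y))$, or a uniformly random sign if $f(x)=f(y)$\;
  $p^{(t+1)}_{i,j}\gets p^{(t)}_{i,j}+\frac sK\bigl(\ind{x_i=j}-\ind{y_i=j}\bigr)$ for all $i,j$\;
}
\end{algorithm}

As in~\cite{KW26}, we always assume that $K$ is \emph{well-behaved}, meaning a positive multiple of~$r$. All frequencies are then multiples of $1/K$. Since a value with frequency~$0$ is never sampled, the rows remain probability distributions. The \emph{runtime} is the number of iterations until the optimum is first sampled. Each iteration costs two function evaluations.

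\subsection{Mathematical Tools}

Our only general tool says that two independent copies of a random variable are close with a reasonable probability.

\begin{restatable}{lemma}{lemClose}\label{lem:close}
Let $U,V$ be independent, identically distributed real random variables with finite support and $\E|U-V|\le a$. Then, for all $d>0$,
\[
\Pr\bigl[|U-V|<d\bigr]\ge\frac{d}{4(4a+d)}.
\]
\end{restatable}

Estimates of this kind are well known; see Alon and Yuster~\cite{AY95} for a sharp relative. We use the same partition and Cauchy--Schwarz argument as \cite[Lemmas~1 and~2]{KW26}, with Markov's inequality in place of Chebyshev's. This makes the bound depend on $\E|U-V|$ rather than on the variance.

\section{Main Result and Proof Overview}\label{sec:main}

For the rest of the paper, let
\[
L=\ln(2r)\qquad\text{and}\qquad\Lambda=\max\bigl\{\sqrt{nL},\,rL\bigr\}.
\]

\begin{restatable}{theorem}{thmMain}\label{thm:main}
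Let $n,r\ge2$, and let $K\ge 20000\,r\Lambda\ln(n)\ln(nr)$ be well-behaved. With probability at least $1-2/n$, the $r$-cGA on \GOM{} samples the optimum in iteration $T=\lceil100K\Lambda\ln(nr)\rceil$.
\end{restatable}

Substituting $r\le\sqrt n$ gives the following statement.

\begin{restatable}{corollary}{corKW}\label{cor:kw}
Let $2\le r\le\sqrt n$, and let $K\ge10^5\,r\sqrt n\ln^2(n)\ln^2(r)$ be well-behaved. With probability at least $1-2/n$, the $r$-cGA samples the optimum of \GOM{} within $O(K\sqrt n\log(n)\log(r))$ iterations and function evaluations. For the smallest such~$K$, this is $O(nr\log^3(n)\log^3(r))$.
\end{restatable}

Corollary~\ref{cor:kw} contains \cite[Theorem~4]{KW26}, since $r=O(n^{1/6-\varepsilon})$ implies $r\le\sqrt n$ for all large~$n$. It needs no upper bound on~$K$. Moreover, if $r\le\sqrt{n/\ln n}$, then $\Lambda=\sqrt{nL}$, and the smallest~$K$ allowed by Theorem~\ref{thm:main} gives the runtime bound $O(nr\log^3(n)\log(r))$.

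\textbf{High-level proof idea.}
If the two samples typically differ a lot in fitness, then each update raises the mean fitness of the model substantially. If they typically differ little, then a single position often decides the comparison, which favors the optimal value at that position. We use a potential that records both kinds of progress.

\textbf{More detailed proof idea.}
For a frequency matrix~$p$ with independent samples $x,y$, define
\[
q_i=p_{i,r-1},\qquad m_i=\sum_{j=0}^{r-1}(r-1-j)\,p_{i,j},\qquad a=\E|f(x)-f(y)|.
\]
The two measures of progress and our potential are
\[
M=\sum_{i\in[n]}m_i,\qquad \Phi=\sum_{i\in[n]}\ln\frac1{q_i},\qquad \Psi=\sqrt{M\Phi}.
\]
We call $p$ \emph{safe} if $q_i\ge1/(2r)$ for all $i\in[n]$. For safe~$p$, we have $\Phi\le nL$. Since $1-q_i\le m_i$ and $1-q_i\le\ln(1/q_i)$, we also have
\begin{equation}\label{eq:miss}
\Pr[x\text{ is not the optimum}]\le\sum_{i\in[n]}(1-q_i)\le\min\{M,\Phi\}\le\Psi.
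\end{equation}
It thus suffices to make~$\Psi$ small.

To see why $\Psi$ shrinks, suppose that $a\ge r$, and ignore constants and second-order terms for the moment. In one iteration, the expected relative decrease of~$M$ is $a/(KM)$, and that of~$\Phi$ is at least $M/(Ka\Phi)$. The product of these two rates is $1/(K^2\Phi)$, in which both $a$ and~$M$ have canceled. So one of the rates is at least $1/(K\sqrt{nL})$.

\section{The Building Blocks of the Proof}\label{sec:blocks}

Lemmas~\ref{lem:step} and~\ref{lem:drift} concern one iteration of the $r$-cGA on \GOM{} that starts from a fixed matrix~$p$. A prime marks the value of a quantity after this iteration.

\subsection{Effect of a Single Iteration}

We first express both kinds of progress in terms of~$a$. The bound on $\E[u_i]$ below quantifies the biased steps of~\cite{SW19,KW26}. The other steps cancel by symmetry.

\begin{restatable}{lemma}{lemStep}\label{lem:step}
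Let $p$ be safe. Then $\E[M']=M-a/K$. For each $i\in[n]$, the relative change $u_i=(q_i'-q_i)/q_i$ satisfies
\[
|u_i|\le\frac{2r}K,\qquad
\E[u_i^2]\le\frac{4r(1-q_i)}{K^2},\qquad
\E[u_i]\ge\frac{m_i}{2K(4a+r)}\ge0.
\]
\end{restatable}

\subsection{Drift of the Potential}

The next lemma is the core of the proof. It holds for every safe matrix, whatever the frequencies of the non-optimal values are.

\begin{restatable}{lemma}{lemDrift}\label{lem:drift}
If $p$ is safe and $K\ge400\,r\Lambda$, then
\[
\E[\Psi']\le\Bigl(1-\frac1{50K\Lambda}\Bigr)\Psi.
\]
\end{restatable}

\subsection{Bound on Genetic Drift}

Let $\tau=\inf\{t\in\N: p^{(t)}\text{ is not safe}\}$. Random fluctuations, known as \emph{genetic drift}, need a long time to make the matrix unsafe. As in \cite{BDK24,Ham25,KW26}, the reason is that a small frequency rarely changes.

\begin{restatable}{lemma}{lemSafe}\label{lem:safe}
If $T\in\N$ satisfies $K\le T\le K^2/(192\,r\ln n)$, then $\Pr[\tau\le T]\le1/n$.
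\end{restatable}

\subsection{Combining Everything}

The potential starts below~$nr$. By Lemma~\ref{lem:drift}, it decays geometrically in expectation while the matrix is safe. By Lemma~\ref{lem:safe}, the matrix is likely to stay safe up to time~$T$, and then \eqref{eq:miss} yields Theorem~\ref{thm:main}. This is the usual argument behind tail bounds for multiplicative drift \cite{DG13,Ham25}, which we carry out directly in Appendix~\ref{sec:final}.

\section{Conclusion}\label{sec:conclusion}

The runtime of the $r$-cGA on \GOM{} can be bounded without describing the shape of its frequency distributions. It is enough to balance two measures of progress that react in opposite ways to the spread of the fitness. This also confirms the expectation of Krejca and Witt that their restriction on~$r$ can be relaxed.

For $r=2$, our bound is still a factor of $\log n$ above the known $O(K\sqrt n)$, and it would be interesting to remove this factor for general~$r$. We also leave open whether the runtime stays nearly linear in~$r$ when $r$ is much larger than~$\sqrt n$, and how to treat borders on the frequencies.

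\appendix
\section{Appendix: Proofs}\label{sec:proofs}

\subsection{Mathematical Tools}

\lemClose*

\begin{proof}
Averaging over~$V$ gives a number~$v$ with $\E|U-v|\le a$. By Markov's inequality, $U\in[v-2a,v+2a]$ with probability at least $1/2$ (with probability~$1$ if $a=0$). Cover this interval by $k=\lfloor4a/d\rfloor+1$ disjoint half-open intervals $I_1,\dots,I_k$ of length~$d$. By the Cauchy--Schwarz inequality,
\[
\Pr\bigl[|U-V|<d\bigr]\ge\sum_{\ell=1}^k\Pr[U\in I_\ell]^2\ge\frac{(1/2)^2}{k}\ge\frac d{4(4a+d)}.\qedhere
\]
\end{proof}

\subsection{Effect of a Single Iteration}

\lemStep*

\begin{proof}
Let $x,y,s$ be as in Algorithm~\ref{alg:rcga}, and let $W=f(x)-f(y)$. The update rule gives $m_i'=m_i-s(x_i-y_i)/K$. Hence $M'=M-|W|/K$, and so $\E[M']=M-a/K$.

The frequency~$q_i$ changes by $\pm1/K$ if exactly one of $x_i,y_i$ equals $r-1$, and it is unchanged otherwise. Thus $|u_i|\le1/(Kq_i)$ and $\E[u_i^2]=2(1-q_i)/(K^2q_i)$. The first two bounds follow from $q_i\ge1/(2r)$.

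For the third bound, let $D=\sum_{k\ne i}x_k-\sum_{k\ne i}y_k$, so that $W=D+x_i-y_i$. The variable~$D$ is symmetric and independent of $(x_i,y_i)$. Since $\E[W\mid D]=D$, Jensen's inequality gives $\E|D|\le\E|W|=a$. For $d\in[1..r-1]$, symmetry and Lemma~\ref{lem:close} yield
\[
\E[\sgn(D+d)]=\Pr[D>-d]-\Pr[D>d]\ge\Pr\bigl[|D|<d\bigr]\ge\frac d{4(4a+r)}.
\]
This also holds for $d=0$, where all four expressions vanish.

The triples $(x,y,s)$ and $(y,x,-s)$ have the same distribution, and we have $\E[s\mid x,y]=\sgn(W)$. Therefore
\begin{align*}
K\,\E[q_i'-q_i]&=2\,\E\bigl[\sgn(W)\,\ind{x_i=r-1}\bigr]\\
&=2q_i\sum_{j=0}^{r-1}p_{i,j}\,\E[\sgn(D+r-1-j)]\ge\frac{q_im_i}{2(4a+r)}.
\end{align*}
Dividing by $Kq_i$ finishes the proof.
\end{proof}

\subsection{Drift of the Potential}

\lemDrift*

\begin{proof}
If all $q_i$ equal~$1$, then $\Psi'=\Psi=0$. So assume otherwise, which gives $M,\Phi>0$.

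We have $\Phi'=\Phi-\sum_i\ln(1+u_i)$ and $|u_i|\le2r/K\le1/2$. Since $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$, Lemma~\ref{lem:step} and $\sum_i(1-q_i)\le\Phi$ give
\[
\E[\Phi']\le\Phi-\frac M{2K(4a+r)}+\frac{4r}{K^2}\,\Phi.
\]
By the inequality of arithmetic and geometric means (AM--GM), every outcome of the iteration satisfies $\Psi'/\Psi\le\frac12(M'/M+\Phi'/\Phi)$. Taking expectations and using $\E[M']=M-a/K$, we obtain
\begin{equation}\label{eq:rate}
\frac{\E[\Psi']}\Psi\le1-\frac R{2K}+\frac{2r}{K^2},
\qquad\text{where}\quad R=\frac aM+\frac M{2(4a+r)\Phi}.
\end{equation}
We claim that $R\ge1/(20\Lambda)$.

\textbf{Case $a\ge r$.} By AM--GM and $\Phi\le nL\le\Lambda^2$,
\[
R\ge\frac aM+\frac M{10a\Phi}\ge\frac2{\sqrt{10\Phi}}\ge\frac1{20\Lambda}.
\]

\textbf{Case $a<r$.} We have $\ln(1/q_i)\le2L(1-q_i)$ for each~$i$. For $q_i\le1/2$, this follows from $\ln(1/q_i)\le L$. For $q_i>1/2$, it follows from $\ln(1/q_i)\le(1-q_i)/q_i$ and $L\ge1$. Hence $\Phi\le2LM$, and
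\[
R\ge\frac M{10r\Phi}\ge\frac1{20rL}\ge\frac1{20\Lambda}.
\]

With $K\ge400\,r\Lambda$, the bound in~\eqref{eq:rate} is therefore at most
\[
1-\frac1{40K\Lambda}+\frac1{200K\Lambda}=1-\frac1{50K\Lambda}.\qedhere
\]
\end{proof}

\subsection{Bound on Genetic Drift}

\lemSafe*

\begin{proof}
Let $\lambda=4\ln n\ge2$, fix $i\in[n]$, and consider an iteration from a safe matrix. The assumption implies $K\ge48r\lambda$, so $(\lambda+2)|u_i|\le4r\lambda/K\le1/2$. By Bernoulli's inequality, $(1+\xi)^{\lambda+2}\ge1/2$ whenever $|\xi|\le|u_i|$. Taylor's theorem thus gives
\[
(1+u_i)^{-\lambda}\le1-\lambda u_i+\lambda(\lambda+1)u_i^2.
\]
By Lemma~\ref{lem:step}, the right-hand side has expectation at most $1+8\lambda^2r/K^2$.

Now let $Z_{i,t}=\bigl(r\,q_i^{(\min\{t,\tau\})}\bigr)^{-\lambda}$. This process starts at~$1$, is multiplied by $(1+u_i)^{-\lambda}$ in each iteration $t<\tau$, and is constant afterward. Since $T\le K^2/(48r\lambda)$, we get
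\[
\E[Z_{i,T}]\le\exp(8\lambda^2rT/K^2)\le e^{\lambda/6}.
\]
If $\tau\le T$, then $Z_{i,T}>2^\lambda$ for some~$i$. Markov's inequality and a union bound give $\Pr[\tau\le T]\le n\,e^{\lambda/6}\,2^{-\lambda}\le n\,e^{-\lambda/2}=1/n$.
\end{proof}

\subsection{Combining Everything}\label{sec:final}

\thmMain*

\begin{proof}
The assumption on~$K$ implies $K\ge400\,r\Lambda$ and, as $101\cdot192<20000$,
\[
K\le T\le101K\Lambda\ln(nr)\le\frac{K^2}{192\,r\ln n}.
\]
So Lemmas~\ref{lem:drift} and~\ref{lem:safe} apply.

Let $Y_t$ be the potential~$\Psi$ of $p^{(t)}$ if $t<\tau$, and let $Y_t=0$ otherwise. Then $Y_0=n\sqrt{(r-1)\ln(r)/2}\le nr$. Replacing a potential by~$0$ can only lower it, so Lemma~\ref{lem:drift} gives $\E[Y_{t+1}]\le(1-\frac1{50K\Lambda})\,\E[Y_t]$ for all~$t$. Hence
\[
\E[Y_T]\le nr\exp\Bigl(-\frac T{50K\Lambda}\Bigr)\le\frac1{nr}.
\]
Condition on $p^{(0)},\dots,p^{(T)}$. If $\tau>T$, then by~\eqref{eq:miss}, the first sample of iteration~$T$ misses the optimum with probability at most~$Y_T$. Overall, it misses the optimum with probability at most $\Pr[\tau\le T]+\E[Y_T]\le2/n$.
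\end{proof}

\corKW*

\begin{proof}
From $r\le\sqrt n$ and $1\le L\le2\ln r$, we get $\Lambda\le2\sqrt n\ln r$ and $\ln(nr)\le\frac32\ln n$. Since $\ln r>0.6$,
\[
20000\,r\Lambda\ln(n)\ln(nr)\le60000\,r\sqrt n\ln^2(n)\ln(r)\le K.
\]
So Theorem~\ref{thm:main} applies, with $T\le300K\sqrt n\ln(n)\ln(r)+1$. Iterations $0,\dots,T$ use $2(T+1)$ function evaluations. The smallest admissible~$K$ exceeds the stated lower bound by less than~$r$, which gives the last claim.
\end{proof}

\end{document}
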